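# Full-Rank Label Shift Reduces Mixture Learning to Agnostic Next-Symbol Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Can shifting class proportions remove the computational cost of not having labels? Under Latent Label Shift (LLS), several unlabeled domains mix the same $k$ classes in different, unknown proportions. Existing theory identifies the classes from an exact domain discriminator, but does not say how to learn one. We study LLS when inputs are strings and each class is an autoregressive model whose next-symbol probabilities are ratios of functions from an arbitrary family, with denominators bounded below. Suppose that the matrix of proportions has $k$-th singular value at least $\sigma$. We reduce learning the joint law of input and domain, in total variation, to weak agnostic learning of products of two such functions at a single position. The reduction is polynomial in $k$, $1/\sigma$ and all other parameters. It needs no separation between classes and is not told $k$. The rank condition is exact: for every proportion matrix of rank below $k$ in which all classes occur, any black-box reduction needs exponentially many samples or calls. If each class also has a sufficiently pure anchor set, we recover $k$ and the latent labels up to permutation. For bounded-norm kernel families, the algorithms run in polynomial time with no oracle.

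## 1 Introduction

With labels, fitting a generative model to $k$ classes amounts to fitting one class $k$ times. Without labels, the problem can be far harder. A product distribution on $\{0,1\}^n$ is learned by taking $n$ averages, yet a mixture of $k$ of them has statistical query complexity $n^{\Omega(\sqrt k)}$ [7]. What must unlabeled data offer before a method for one class becomes a method for many?

Roberts, Mani, Garg and Lipton [1] proposed a source of such structure. In their *Latent Label Shift* (LLS) setting, $r$ domains share the class conditionals $p(x\mid y)$ and differ in the unknown proportions $p_d(y)$. They prove that the classes are identifiable when the proportions have rank $k$ and every class has an anchor set. Their argument starts from the exact domain discriminator $q(d\mid x)$, and they leave open finite samples, noisy discriminators and unknown $k$.

Obtaining the discriminator is a substantial part of the problem. Even for simple classes, it is a ratio of $k$-component mixtures, and each component is a product of $n$ unknown factors.

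In this paper, we show that label shift lets us learn this object by searching over one position of one class model at a time. Inputs are strings over a finite alphabet. Each class has next-symbol probabilities $h/g$, where $g$ and $h$ come from an arbitrary family and $g$ is bounded below. We access the family only through a *one-step learner*, which is a weak agnostic learner for products of two of its members at one position. We prove the following.

1. **Full rank suffices** (Theorem 1). The joint law of input and domain, and hence the discriminator, can be learned with polynomial overhead in all parameters. These include $k$ and the inverse of the $k$-th singular value of the proportion matrix. The classes may overlap arbitrarily and may be linearly dependent.
2. **Full rank is necessary** (Theorem 2). For every proportion matrix of rank below $k$ in which all classes occur, a black-box reduction must be exponential, even if it knows the matrix.
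3. **Anchors then give the labels** (Theorem 3). Under the anchor condition of [1], or a slight relaxation of it, we recover $k$ and the joint law of input, domain and latent label, again with polynomial overhead.

For bounded-norm kernel families, the one-step learner is an empirical average. We thus obtain polynomial-time algorithms under well-conditioned LLS for product distributions, Bayesian networks of bounded in-degree with a common known order, Plackett–Luce models with polynomial weight ratios, and softmax heads of logarithmic norm on any fixed representation (Corollary 1).

The algorithm trains a discriminator with an enlarged label. We cut a real string at a random position and complete it with our current model. The discriminator must predict both the domain and the position of the cut. The correct answer satisfies a chain of linear equations, one for each application of Bayes' rule. A weak form of calibration forces our predictor to satisfy these equations as well, although we never learn their coefficients.

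## 2 Related Work

**Learning from several unlabeled mixtures.** Katz-Samuels, Blanchard and Scott [2] give identification and estimation results for demixing jointly irreducible distributions. Lee, Gilad-Bachrach and Caruana [3] use several samples to reduce dimension. They also cluster classes with disjoint supports, given a binary learner that competes with every union of classes. Bonnet-Guerrini et al. [4], like [1], recover classes from the geometry of the optimal discriminator. Kanamori, Hirose and Yamamoto [5] study identification under marginal independence. **Key differences:** our learner never has to represent a class posterior, and our cost is polynomial in $k$.

**Mixture models.** From a single domain, mixtures of $k$ binary product distributions were learned with exponent $O(k^3)$ in $n$ by Feldman, O'Donnell and Servedio [6], and with exponent $O(k^2)$ by Chen and Moitra [7]. Under separation, Gordon et al. [8] obtain a cost singly exponential in $k$. Spectral methods [9] are polynomial in $k$, given three conditionally independent and well-conditioned views. The domain index is one such view. We need no others.

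**Sequence models.** The linear recursion that we use is the observable operator identity [10, 11]. Controlling its errors over many steps is a known difficulty. It has been handled through conditioning assumptions [11], conditional queries [12, 13] and, in a related model, logit queries [14]. We have independent samples only, and we assume good conditioning only for the proportions.

**Tools.** Strings with a real prefix and a synthetic suffix come from the hybrid argument [15]. Learning a density by classification against intermediate distributions is the idea of noise-contrastive, telescoping and multinomial ratio estimation [16–18]. Our training loop is the multicalibration algorithm [19], with degree-two tests as in [20]. Vertex recovery uses the analysis of Gillis and Vavasis [21]. Our contribution is to show that these tests, applied to these hybrids, enforce Bayes' rule for the unobserved classes, and that the resulting errors only add up.

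## 3 Latent Label Shift Setup

**Notation.** Inputs are strings in $\mathcal S^n$, where $|\mathcal S|=m\ge2$. We write $x_{\le t}$ for a prefix and $xz$ for the string $x$ followed by the symbol $z$. For a nonnegative vector $a$, let $|a|$ be the sum of its entries. To *normalize* $a$ is to replace it by $a/|a|$, or by the uniform distribution if $a=0$. For nonnegative $a,b$ with normalizations $\bar a,\bar b$, the triangle inequality gives

$$|a|\,\|\bar a-\bar b\|_1\le 2\|a-b\|_1. \tag{1}$$

**Definition 1** (LLS [1]). The variables $(X,Y,D)\in\mathcal S^n\times[k]\times[r]$ have a law $Q$ with mass function $q(x,y,d)=\frac1r\,p_d(y)\,p(x\mid y)$. The algorithm receives independent copies of $(X,D)$.

Let $\mathbf Q_{Y|D}$ be the $k\times r$ matrix with entries $p_d(y)$. We use $q$ for all marginals and conditionals of $Q$.

**Assumptions.**

- **A.1 (Rank).** $\mathbf Q_{Y|D}$ has rank $k$, and its $k$-th singular value is at least $\sigma\in(0,1]$.
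- **A.2 (One-step model).** For each $t\in[n]$, $\mathcal H_t$ is a family of functions $\mathcal S^t\to[0,1]$ that contains the constant $1$. Each class satisfies
$$p(x\mid y)=\prod_{t=1}^n\pi_{y,t}(x_{\le t}),\qquad \pi_{y,t}=\frac{h_{y,t}}{g_{y,t}},\qquad g_{y,t},h_{y,t}\in\mathcal H_t,\qquad g_{y,t}\ge \frac1B,$$
where $\sum_z\pi_{y,t}(xz)=1$ for every $x\in\mathcal S^{t-1}$.
- **A.3 (Anchors).** For each $y$, the set $\{x:q(y\mid x)\ge1-\vartheta\}$ has probability at least $\alpha$.

A.1 is a quantitative form of the rank assumptions in [1], and it implies $k\le r$. A.2 covers any family of next-symbol probabilities, by taking $g=1$ and $B=1$. The denominator is there to accommodate normalizing constants. A.3 with $\vartheta=0$ is the anchor condition of [1], and only Theorem 3 uses it.

**Definition 2** (One-step learner). Let $\mathcal F_t=\{gh:g,h\in\mathcal H_t\}$. A one-step learner receives $t,\tau,\beta$ and $S(\tau,\beta)$ independent pairs $(x,w)$ from an arbitrary distribution on $\mathcal S^t\times[-1,1]$. It returns a function $\psi:\mathcal S^t\to[-1,1]$. If $|\mathbb E[w\varphi(x)]|>\tau$ for some $\varphi\in\mathcal F_t$, then with probability at least $1-\beta$,

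$$\mathbb E[w\psi(x)]\ge\gamma(\tau).$$

Here $\gamma(\tau)\in(0,1]$ is known. The learner is *polynomial* if $S$ and $1/\gamma$ are bounded by polynomials in $n,m,1/\tau$ and $\log(1/\beta)$.

This is the usual notion of weak agnostic learning. For finite families, maximizing the empirical correlation over $\pm\mathcal F_t$ gives $\gamma=\tau/2$ and $S=O(\tau^{-2}\log(2|\mathcal H_t|/\beta))$. In running times, we charge one unit for an arithmetic operation, a call to the learner, or an evaluation of a returned function.

## 4 Theoretical Analysis

We first state the reduction, its converse and its consequences. We then give the lemmas behind the reduction. Throughout, $\varepsilon,\beta\in(0,1)$.

**Theorem 1.** *Assume A.1 and A.2. There is an explicit $\tau\ge(\varepsilon\sigma/(nmrB))^{O(1)}$ with the following property. Put $\gamma=\gamma(\tau)$ and $J=\lceil108n^2r^2/\gamma^2\rceil$. Given $n,m,r,B,\sigma,\varepsilon,\beta$ and a one-step learner, Algorithm 1 makes at most $J$ calls and draws at most*

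$$N=J\cdot\Big(S\big(\tau,\tfrac{\beta}{2J}\big)+O\big(\gamma^{-2}\log\tfrac J\beta\big)\Big)$$

*samples. It runs in time $\mathrm{poly}(N,m)$. With probability at least $1-\beta$, it returns a distribution $\hat Q$ on $\mathcal S^n\times[r]$ with*

$$\mathrm{TV}(\hat Q,Q_{X,D})\le\varepsilon.$$

*One can sample from $\hat Q$ and evaluate its mass function in time $\mathrm{poly}(J,m)$.*

By (1), the discriminator of $\hat Q$ then satisfies

$$\mathbb E\,\|\hat q(\cdot\mid X)-q(\cdot\mid X)\|_1\le4\varepsilon. \tag{2}$$

Call an algorithm *black-box* if it accesses the families $\mathcal H_t$ only through the learner and the functions that the learner returns. Its output may use those functions but makes no further calls. Algorithm 1 is black-box.

**Theorem 2.** *Fix any $\mathbf Q_{Y|D}$ of rank less than $k$ with $q_{\min}=\min_yq(y)>0$. Let $n$ be sufficiently large. Consider a black-box algorithm, which may know $\mathbf Q_{Y|D}$, that uses at most $2^{n/4}$ samples and calls. Then there are classes satisfying A.2 with $m=2$ and $B=1$, and a polynomial one-step learner for them, such that with probability at least $1/2$,*

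$$\mathrm{TV}(\hat Q,Q_{X,D})\ge q_{\min}/16.$$

For a fixed proportion matrix in which all classes occur, a polynomial black-box reduction therefore exists **if and only if the matrix has rank $k$**. In particular, no choice of $k-1$ domains is enough.

A.1 and A.2 alone do not identify the classes. For $n=1$, they allow any topic model with full-rank proportions. With anchors, the identification theorem of [1] becomes an algorithm.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Assume A.1–A.3 with $\vartheta\le c_0\varepsilon\sigma^3/r^4$. Suppose that we are given $\alpha$, the inputs of Theorem 1, and a polynomial one-step learner. Then with $\mathrm{poly}(n,m,r,B,1/\sigma,1/\alpha,1/\varepsilon,1/\beta)$ samples and time we can, with probability at least $1-\beta$, find $k$ and a distribution on $\mathcal S^n\times[k]\times[r]$ that is within $\varepsilon$ of $Q$ in total variation, up to a permutation of the labels.*

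**Corollary 1.** *Suppose that each $\mathcal H_t$ lies in the ball of radius $\Gamma$ of the Hilbert space of a known, polynomial-time computable kernel with diagonal at most $1$. Then Theorems 1 and 3 hold with no oracle, in time polynomial in $\Gamma$ and their other parameters. This covers:*

1. *Bayesian networks with $O(1)$ parents per variable and a common known topological order. The graphs may be unknown and may differ between classes. Product distributions are a special case.*
2. *Plackett–Luce rankings with item weights in $[1/B_0,1]$, in time polynomial also in $B_0$.*
3. *Softmax models $\pi_{y,t}(xz)\propto\exp\langle\theta_{y,t},\Phi(x,z)\rangle$, for any known, efficiently computable $\Phi$ with $\|\Phi\|_2\le1$ and any $\|\theta_{y,t}\|_2\le\Theta$, in time polynomial also in $e^{\Theta}$.*

**The spliced distribution.** Fix $j\in[n]$ and next-symbol probabilities $\kappa_1,\dots,\kappa_j$, with $\kappa_j\equiv1/m$. Write $K_s(x)=\prod_{i\le s}\kappa_i(x_{\le i})$.

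Draw $(X,D)$ from $Q$ and an independent cut $T$, uniform on $\{0,\dots,j\}$. Form $\tilde X\in\mathcal S^j$ by keeping $X_{\le T}$ and generating the remaining symbols from $\kappa_{T+1},\dots,\kappa_j$. The label of $\tilde X$ is an array $L=(L_0,\dots,L_j)$ with rows in $\mathbb R^r$. If $T\ge1$, then $L$ is the indicator of the entry $(T,D)$. If $T=0$, then $L_0=\mathbf 1/r$ and the other rows vanish.

Thus $L$ lies in the convex set $\mathcal C$ of nonnegative arrays with total sum $1$ and a constant row $0$. A predictor $U:\mathcal S^j\to\mathcal C$ is *$\tau$-calibrated* if

$$\Big|\mathbb E\big[\kappa_s(\tilde X_{\le s})^{\ell}\;U_a(\tilde X)\,\big(L_{a'}-U_{a'}(\tilde X)\big)\;\varphi(\tilde X_{\le s})\big]\Big|\le\tau \tag{3}$$

for all $s\in[j]$, $\ell\in\{0,1,2\}$, entries $a,a'\in\{s-1,s\}\times[r]$, and $\varphi\in\mathcal F_s$.

**Lemma 1.** *The Calibrate step of Section 5 makes at most $108nr^2/\gamma^2$ calls. If its calls and estimates all succeed, it returns a $\tau$-calibrated predictor.*

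Let $A=\mathbf Q_{Y|D}^\top/r$, and let $\lambda_1,\dots,\lambda_k$ be the rows of its pseudo-inverse $A^+$. For a string $x\in\mathcal S^j$ and an array $U$, let $R(x,U)$ be the vector that collects, over $s\in[j]$ and $y\in[k]$,

$$g_{y,s}\,\kappa_s\,\langle\lambda_y,U_s\rangle-h_{y,s}\,\langle\lambda_y,U_{s-1}\rangle\qquad\text{and}\qquad(I-AA^+)U_s. \tag{4}$$

The functions in (4) are evaluated at $x_{\le s}$. The first expression measures a violation of Bayes' rule for class $y$ at position $s$. The algorithm cannot compute $R$, but calibration makes it small.

**Lemma 2.** *Assume A.1 and A.2. For any $\kappa_1,\dots,\kappa_{j-1}$, a $\tau$-calibrated predictor satisfies*

$$\mathbb E\,\|R(\tilde X,U(\tilde X))\|_2^2\le5nr^4\tau/\sigma^2.$$

Next we describe the strings on which the equations $R=0$ are stable. For $\Lambda\ge1$, call $x\in\mathcal S^t$ *$\Lambda$-regular* if, for all $y$ and all $0\le i<s\le t$,

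$$q(x_{\le s})\ge\frac{q(x_{<s})}{\Lambda}\qquad\text{and}\qquad\prod_{l=i+1}^s\pi_{y,l}(x_{\le l})\le\Lambda\,\frac{q(x_{\le s})}{q(x_{\le i})}. \tag{5}$$

Prefixes of regular strings are regular.

**Lemma 3.** *The input $X$ is $\Lambda$-regular with probability at least $1-(nm+kn^2)/\Lambda$.*

Finally, we read a prediction from $U$. For $x\in\mathcal S^{j-1}$, let $W_j(\cdot,\cdot\mid x)$ be the distribution on $\mathcal S\times[r]$ obtained by normalizing

$$(z,d)\longmapsto\frac{U_{j,d}(xz)}{m\,|U_{j-1}(xz)|}. \tag{6}$$

If a denominator vanishes, take the uniform distribution.

**Lemma 4.** *Assume A.1 and A.2. Let $x\in\mathcal S^{j-1}$ be $\Lambda$-regular, with $K_s(x)/q(x_{\le s})\in[\frac12,2]$ for all $s<j$. Suppose that $\|R(xz,U(xz))\|_2\le\xi$ for every $z\in\mathcal S$, and that*

$$\delta:=320\,nm^2r(n+m)\Lambda^2B\,\xi\le1.$$

*Then $W_j(\cdot,\cdot\mid x)$ is within $\delta$, in $\ell_1$, of the law of $(X_j,D)$ given $X_{<j}=x$.*

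The lemmas are proved in Appendix A, and the theorems and corollary in Appendices B–E.

*Proof sketch of Theorem 1.* We learn one position per round. Lemma 2 holds however inaccurate the earlier rounds were, because their outputs $\kappa_s$ enter (4) exactly. Lemma 4 asks only that those rounds be correct within a factor of two, and it returns an error $\delta$ that we can make as small as we like. Every round therefore attains the same $\delta$. When $n\Lambda\delta\le1/2$, these errors preserve the factor of two, and the induction continues.

## 5 SCE Framework

The analysis leads to a procedure that we call *Splice-Calibrate-Extend* (SCE).

**Splice.** In round $j$, we turn fresh unlabeled samples into labeled pairs $(\tilde X,L)$, using the probabilities $\kappa_1,\dots,\kappa_{j-1}$ from earlier rounds.

**Calibrate.** Start with any constant predictor in $\mathcal C$. Sweep over the at most $12nr^2$ choices of $(s,\ell,a,a')$ in (3). For each choice, call the learner on fresh pairs $(\tilde X_{\le s},w)$, where

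$$w=\kappa_s^\ell\,U_a\,(L_{a'}-U_{a'})\in[-1,1].$$

Let $\psi$ be its answer. Estimate $\mathbb E[w\psi]$ to within $\gamma/4$ on fresh samples. If the estimate is at least $3\gamma/4$, make the update

$$U(x)\leftarrow\mathrm{Proj}_{\mathcal C}\Big(U(x)+\tfrac\gamma2\,\kappa_s(x_{\le s})^\ell\,U_a(x)\,\psi(x_{\le s})\,e_{a'}\Big) \tag{7}$$

and restart the sweep. Here $\mathrm{Proj}_{\mathcal C}$ is Euclidean projection. Stop after a full sweep with no update, or as soon as the number of updates exceeds $8/\gamma^2$. The predictor is stored as its list of updates.

**Extend.** Define $W_j$ by (6), and replace $\kappa_j$ by the marginal of $W_j$ on the next symbol.

> **Algorithm 1: SCE Training**
>
> For $j=1,\dots,n$:
>
> 1. Set $\kappa_j\equiv1/m$ and form the spliced distribution.
> 2. Run Calibrate to obtain a predictor $U^{(j)}$. Its stored updates keep the value $1/m$ for $\kappa_j$.
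> 3. Define $W_j$ from $U^{(j)}$ by (6), and reset $\kappa_j(xz)=\sum_dW_j(z,d\mid x)$.
>
> Output $\hat q(x,d)=K_{n-1}(x)\,W_n(x_n,d\mid x_{<n})$.

**Evaluation.** The recursion between rounds is cheap to evaluate. To compute $W_j(\cdot,\cdot\mid x)$, we replay the updates of $U^{(j)}$ on the $m$ strings $xz$. These updates use $\kappa_1,\dots,\kappa_{j-1}$ only along $x$ itself. One left-to-right pass that stores those values therefore evaluates or samples the model with $nm$ replays.

## 6 Conclusion

The rank condition of [1] was introduced to identify classes. Our results show that it also decides whether a mixture of autoregressive models can be learned, in a black-box manner, from an agnostic learner for one step of one class. When it holds with inverse-polynomial conditioning, the number of classes costs only a polynomial factor. Anchors are needed only to recover the labels afterwards.

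### 6.1 Future Work and Limitations

**Assumptions.** We treat finite alphabets and a common order of generation. The one-step learner must be agnostic and must handle pairwise products, which is more than well-specified supervised learning requires. Label shift and A.2 are assumed exactly. A coupling of the samples extends Theorem 1 to violations of size $\beta/N$ in total variation, but we prove nothing about violations of constant size.

**Theory.** The output is generally not itself a mixture of $k$ members of the family. Our polynomial exponents are large, and we report no experiments. Theorem 2 concerns black-box reductions, so particular families may be learnable from fewer domains.

# Supplementary Material

## A Proofs of Lemmas

**Proof of Lemma 1.** There are at most $8/\gamma^2+1\le9/\gamma^2$ sweeps, each with at most $12nr^2$ calls. This gives the count.

Suppose that all calls and estimates succeed. The potential $\mathbb E\|L-U(\tilde X)\|_2^2$ lies in $[0,2]$. An accepted update has $\mathbb E[w\psi]\ge\gamma/2$. Since $L\in\mathcal C$, the projection in (7) does not increase the distance to $L$. The update therefore lowers the potential by at least

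$$\gamma\,\mathbb E[w\psi]-\gamma^2/4\ge\gamma^2/4.$$

Hence there are at most $8/\gamma^2$ updates, and the procedure ends with a full sweep that makes none. If (3) failed for some $(s,\ell,a,a',\varphi)$, the corresponding call in that sweep would return $\psi$ with $\mathbb E[w\psi]\ge\gamma$. Its estimate would be at least $3\gamma/4$, which would cause an update. ∎

**Proof of Lemma 2.** Let $p_s(x)\in\mathbb R^k$ have entries $\prod_{i\le s}\pi_{y,i}(x_{\le i})$. By label shift,

$$P_s(x):=\big(q(x_{\le s},d)\big)_{d\in[r]}=A\,p_s(x).$$

In particular, $P_0=A\mathbf 1=\mathbf 1/r$. By the construction of $(\tilde X,L)$, for $0\le s\le j$,

$$\mathbb E\big[L_s\,\mathbb 1\{\tilde X=x\}\big]=\frac{1}{j+1}\,A\,p_s(x)\prod_{i=s+1}^{j}\kappa_i(x_{\le i}). \tag{8}$$

We have $A^+A=I$ and $g_{y,s}\pi_{y,s}=h_{y,s}$. Substituting the array (8) into (4) therefore gives zero. Since $R$ is linear in the array, $\mathbb E[R(\tilde X,L)\mid\tilde X]=0$. Writing $U=U(\tilde X)$, we obtain

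$$\mathbb E\|R(\tilde X,U)\|_2^2=\mathbb E\big\langle R(\tilde X,U),\,R(\tilde X,U-L)\big\rangle.$$

Dropping the indices on $g,h,\kappa,\lambda$, the coordinate $(y,s)$ contributes

$$\mathbb E\Big[\big(g\kappa\langle\lambda,U_s\rangle-h\langle\lambda,U_{s-1}\rangle\big)\big(g\kappa\langle\lambda,U_s-L_s\rangle-h\langle\lambda,U_{s-1}-L_{s-1}\rangle\big)\Big].$$

This expands into expectations of the form (3) with $\varphi\in\{g^2,gh,h^2\}$. The absolute values of the coefficients sum to $4\|\lambda_y\|_1^2$. By A.1, $\|\lambda_y\|_2\le r/\sigma$, so the contribution is at most $4r^3\tau/\sigma^2$.

The second block of (4) contributes $\mathbb E[U_s^\top(I-AA^+)(U_s-L_s)]$. The entries of an orthogonal projection are at most $1$ in absolute value. So (3) with $\varphi=1$ bounds this term by $r^2\tau$.

Summing over at most $r$ classes and $n$ positions gives $4nr^4\tau/\sigma^2+nr^2\tau\le5nr^4\tau/\sigma^2$. ∎

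**Proof of Lemma 3.** Given $X_{<s}$, the symbols of conditional probability below $1/\Lambda$ have total probability at most $m/\Lambda$. This handles the first condition in (5) at each of the $n$ positions.

For the second condition, fix $y$ and $i<s$. Given $X_{\le i}$, the ratio

$$\frac{\prod_{l=i+1}^s\pi_{y,l}(X_{\le l})}{q(X_{\le s})/q(X_{\le i})}$$

has expectation at most $1$, because its numerator sums to $1$ over all continuations. By Markov's inequality, it exceeds $\Lambda$ with probability at most $1/\Lambda$. There are at most $kn^2$ triples $(y,i,s)$. ∎

**Proof of Lemma 4.** Fix $z$ and evaluate everything at $xz$. Write $q_s=|P_s|$ for the probability of its prefix of length $s$. Put

$$c=|U_0|,\qquad\Delta=5nmr\Lambda^2B\xi=\frac{\delta}{64m(n+m)}.$$

*Step 1: the rows of $U$ are nearly proportional to $P_s/K_s$.* Fix $y$, and let $u_s=\langle\lambda_y,U_s\rangle$. Since $U_0=cA\mathbf 1$, we have $u_0=c$. Dividing the first expression in (4) by $g_{y,s}\ge1/B$ gives

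$$\kappa_su_s=\pi_{y,s}u_{s-1}+\epsilon_s,\qquad|\epsilon_s|\le B\xi.$$

Multiply by $K_{s-1}$ and unroll the recursion:

$$u_s-\frac{c\,(p_s)_y}{K_s}=\sum_{i=1}^s\epsilon_i\,\frac{K_{i-1}}{K_s}\prod_{l=i+1}^s\pi_{y,l}. \tag{9}$$

For $s<j$, the hypotheses give $K_{i-1}\le2q_{i-1}\le2\Lambda q_i$ and $K_s\ge q_s/2$. They also bound the product in (9) by $\Lambda q_s/q_i$. Each coefficient of $\epsilon_i$ is thus at most $4\Lambda^2$.

For $s=j$, use $K_j=K_{j-1}/m$ and $\pi_{y,j}\le1$. The coefficients with $i<j$ are then at most $4m\Lambda^2$, and the last one equals $m$. In all cases, (9) is at most $4nm\Lambda^2B\xi$ in absolute value.

The entries of $A$ are nonnegative and sum to $1$, so $\|Av\|_1\le\|v\|_\infty$ for every $v$. Writing $U_s=AA^+U_s+(I-AA^+)U_s$ now gives

$$\|U_s-cP_s/K_s\|_1\le4nm\Lambda^2B\xi+\sqrt r\,\xi\le\Delta\qquad(1\le s\le j). \tag{10}$$

For $s=0$, the left side is zero.

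*Step 2: the constant $c$ is not small.* We have $q_s/K_s\le2$ for $s<j$, and $q_j/K_j\le2m$. The entries of $U$ sum to $1$, so (10) yields $1\le2c(n+m)+n\Delta$. Since $\Delta\le1/(16(n+m))$, it follows that $c\ge1/(4(n+m))$. With $\rho=q_{j-1}/K_{j-1}\ge1/2$, we get

$$|U_{j-1}|\ge c\rho-\Delta\ge\frac1{16(n+m)}.$$

*Step 3: the ratio.* Let $v=P_j/q_{j-1}$. Its $d$-th entry is $Q(X_j=z,D=d\mid X_{<j}=x)$, and $|v|\le1$. By (10), $U_j/m$ is within $\Delta$ of $c\rho v$ in $\ell_1$, and $|U_{j-1}|$ is within $\Delta$ of $c\rho$. Hence

$$\Big\|\frac{U_j}{m|U_{j-1}|}-v\Big\|_1\le\frac{2\Delta}{|U_{j-1}|}\le32(n+m)\Delta.$$

Summing over $z$ gives a total error of at most $\delta/2$. By (1), normalization at most doubles it. ∎

## B Proof of Theorem 1

Set

$$\Lambda=\frac{4(nm+rn^2)}\varepsilon,\qquad\delta=\frac{\varepsilon}{2n\Lambda},\qquad\xi=\frac{\delta}{320\,nm^2r(n+m)\Lambda^2B},\qquad\tau=\frac{\varepsilon\sigma^2\xi^2}{40\,n^3mr^4}.$$

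By Lemma 1, the $n$ rounds make at most $J$ calls and $J$ estimates. Each uses fresh samples, and we give each a failure probability of $\beta/(2J)$. Hoeffding's inequality gives the stated sample size. The time bounds follow from the Evaluation paragraph of Section 5.

With probability at least $1-\beta$, every $U^{(j)}$ is $\tau$-calibrated. Fix such an outcome. The probabilities below refer to a fresh draw from $Q$.

Call $x\in\mathcal S^{j-1}$ with $q(x)>0$ *accurate* if $W_j(\cdot,\cdot\mid x)$ is within $\delta$, in $\ell_1$, of the law of $(X_j,D)$ given $X_{<j}=x$. Call $x$ *good* if it is $\Lambda$-regular and all its proper prefixes are accurate. The empty string is good.

**Good prefixes are rarely inaccurate.** Let $x\in\mathcal S^{j-1}$ be good. For $s<j$, accuracy and (5) give

$$|\kappa_s(x_{\le s})-q(x_s\mid x_{<s})|\le\delta\le\frac{1}{2n}\,q(x_s\mid x_{<s}).$$

Thus $K_s(x)/q(x_{\le s})$ lies between $(1-\frac1{2n})^n\ge\frac12$ and $(1+\frac1{2n})^n\le2$. If $x$ is inaccurate, Lemma 4 then provides a symbol $z$ with $\|R(xz,U^{(j)}(xz))\|_2>\xi$.

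In round $j$, the cut $T=j-1$ shows that

$$\Pr(\tilde X=xz)\ge\frac{q(x)}{(j+1)m}\ge\frac{q(x)}{2nm}.$$

Markov's inequality and Lemma 2 therefore give

$$\Pr(X_{<j}\text{ is good and inaccurate})\le2nm\cdot\frac{5nr^4\tau}{\sigma^2\xi^2}=\frac{\varepsilon}{4n}.$$

**Summing the errors.** If $X$ is regular and has an inaccurate proper prefix, then its shortest inaccurate prefix is good. By Lemma 3 and a union bound over $j$,

$$\Pr(\text{some proper prefix of }X\text{ is inaccurate})\le\frac\varepsilon4+\frac\varepsilon4.$$

Generate samples from $Q_{X,D}$ and $\hat Q$ together, one symbol at a time, treating $(X_n,D)$ as the last step. While the two samples agree, couple their next steps maximally. At an accurate prefix, they separate with probability at most $\delta/2$. Hence

$$\mathrm{TV}(\hat Q,Q_{X,D})\le\frac\varepsilon2+\frac{n\delta}2\le\varepsilon.\qquad∎$$

## C Proof of Theorem 2

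**The classes.** Since the rank is below $k$, there is $\mu\in\mathbb R^k$ with $\|\mu\|_\infty=1$ and $\sum_yp_d(y)\mu_y=0$ for every $d$.

Let $\mathcal S=\{\pm1\}$ and $n_0=n-2$. Write $x=(u,z_1,z_2)$, and call $u\in\mathcal S^{n_0}$ the context. Draw independent, uniformly random functions $b_1,b_2:\mathcal S^{n_0}\to\{\pm1\}$, and put $\chi_i=z_ib_i(u)$. In class $y$, the context is uniform and

$$\pi_{y,n_0+i}=\frac{1+\mu_y\chi_i}{2},\qquad i=1,2.$$

Let $\mathcal H_t=\{1\}\cup\{\pi_{y,t}:y\in[k]\}$. Then A.2 holds with $B=1$. By the choice of $\mu$,

$$q(z_1,z_2\mid u,d)=\frac14\Big(1+z_1z_2\,b(u)\sum_yp_d(y)\mu_y^2\Big),\qquad b:=b_1b_2. \tag{11}$$

The data therefore depend on $(b_1,b_2)$ only through $b$.

**The learner.** Given a list of $S$ pairs, let $\bar w$ be the mean weight. At positions $t\le n_0$, return the constant $\operatorname{sign}(\bar w)$.

At position $n_0+i$, let $w_u$ be $1/S$ times the sum of $wz_i$ over the pairs with context $u$. Then $\sum_u|w_u|\le1$. Put $Z=\sum_uw_ub_i(u)$, and apply the first of these rules that fits:

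1. If $|\bar w|\ge\tau/4$, return $\operatorname{sign}(\bar w)$.
2. If $|Z|\ge\tau/4$ and $Z^2>2n_0\sum_uw_u^2$, return $\operatorname{sign}(Z)\,\chi_i$.
3. Return $\operatorname{sign}(w_{u^*})\,z_i\,\mathbb 1\{u=u^*\}$, where $u^*$ maximizes $|w_u|$.

We verify Definition 2 with $\gamma=\tau^2/(64n_0)$, assuming without loss that $\tau<1$. Take $S=O(\gamma^{-2}(n+\log(1/\beta)))$. With probability at least $1-\beta$, the quantities $\bar w$, $Z$ and all $w_u$ are then within $\gamma$ of their expectations.

Suppose that some $\varphi\in\mathcal F_t$ has $|\mathbb E[w\varphi]|>\tau$. For $t\le n_0$, the function $\varphi$ is constant, and the returned sign has correlation greater than $\tau$.

For $t=n_0+i$, the function $\varphi$ is a combination of $1$ and $\chi_i$ with coefficients in $[-1,1]$. So $|\mathbb Ew|>\tau/2$ or $|\mathbb E[w\chi_i]|>\tau/2$. Rules 1 and 2 return a function with correlation at least $\tau/4-\gamma\ge\gamma$. If we reach rule 3, then $|\mathbb Ew|\le\tau/2$, and so $|Z|\ge\tau/4$. The failure of rule 2 now gives

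$$|w_{u^*}|\ge\sum_uw_u^2\ge\frac{\tau^2}{32n_0}=2\gamma.$$

The returned function again has correlation at least $\gamma$. The learner is thus valid and polynomial.

**Rule 2 almost never applies.** Run the algorithm with a modified learner that skips rule 2. This run depends on $(b_1,b_2)$ only through $b$, which is independent of each single $b_i$. Every list submitted at position $n_0+i$ is therefore independent of $b_i$.

By Hoeffding's inequality, such a list satisfies $Z^2>2n_0\sum_uw_u^2$ with probability at most $2e^{-n_0}$. The true and modified runs thus coincide, except with probability $2^{n/4}\cdot2e^{-n_0}=o(1)$.

**The modified run fails.** Condition on its samples and internal randomness, which determine $\hat Q$. At least $2^{n_0-1}$ contexts were not sampled, and the values of $b$ on them remain independent and uniform.

Let $c=\sum_yq(y)\mu_y^2\ge q_{\min}$. By (11), the pair $(u,z_1z_2)$ takes the value $(u,\pm1)$ with probability $2^{-n_0}(1\pm c\,b(u))/2$. The two choices of $b(u)$ give vectors at $\ell_1$ distance $2c\,2^{-n_0}$. So each unseen context independently contributes at least $c\,2^{-n_0}$ to the $\ell_1$ error of $\hat Q$, with probability at least $1/2$.

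With probability $1-o(1)$, at least $2^{n_0}/8$ contexts do so, and then $\mathrm{TV}(\hat Q,Q_{X,D})\ge c/16$. Averaging over $(b_1,b_2)$ yields a fixed pair for which the true run has this error with probability at least $1/2$. ∎

## D Proof of Theorem 3

We use the following consequence of [21, Theorem 3].

**Fact.** *There is an absolute constant $C$ with the following property. Let $V$ have $k$ columns of Euclidean norm at most $1$, and $k$-th singular value at least $\sigma_0$. Take a finite list of points in the convex hull of these columns that includes every column. Perturb each point by at most $3\zeta$ in Euclidean norm, where $\zeta\le\sigma_0^3/(C\sqrt k)$. Given $k$, the successive projection algorithm selects, in polynomial time, $k$ perturbed points that are within $C\zeta/\sigma_0^2$ of the columns of $V$, up to order.*

Let $f(x)=(q(d\mid x))_d$ and $\eta(x)=(q(y\mid x))_y$. Let $V$ have columns $v_y=(q(d\mid y))_d$. As observed in [1], label shift gives

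$$q(y,d\mid x)=V_{d,y}\,\eta_y(x),\qquad f(x)=V\eta(x).$$

Since $V=A\,\mathrm{diag}(q(y))^{-1}$, its $k$-th singular value is at least $\sigma_0:=\sigma/r$. Set

$$\zeta=\frac{c_0\varepsilon\sigma^3}{r^4},\qquad M=\Big\lceil\frac1\alpha\log\frac{3r}\beta\Big\rceil,\qquad\varepsilon'=\frac{\beta\zeta}{12M^{3/2}}.$$

Run Algorithm 1 with accuracy $\varepsilon'$ and failure probability $\beta/3$. Let $\hat f$ be the discriminator of its output. On success, (2) gives $\mathbb E\|\hat f-f\|_1\le4\varepsilon'$.

Draw $M$ fresh inputs $x^{(1)},\dots,x^{(M)}$. By Markov's inequality, all of them satisfy $\|\hat f-f\|_1\le\zeta/\sqrt M$, except with probability $\beta/3$. By A.3, they meet every anchor set, except with probability $ke^{-\alpha M}\le\beta/3$. Assume that all three events hold.

**The number of classes.** The anchor sets are disjoint, since $\vartheta<1/2$. An anchor input for $y$ has $\|f(x)-v_y\|_2\le2\vartheta\le2\zeta$.

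Let $G$ have columns $f(x^{(i)})$, with one anchor column for each $y$ replaced by $v_y$. Then $G$ has rank $k$, and its $k$-th singular value is at least $\sigma_0$. Let $\hat G$ have columns $\hat f(x^{(i)})$. Corresponding columns of $\hat G$ and $G$ differ by at most $3\zeta$. For small $c_0$,

$$\|\hat G-G\|_{\mathrm{op}}\le\zeta+2\zeta\sqrt k<\sigma_0/2.$$

By Weyl's inequality, exactly $k$ singular values of $\hat G$ exceed $\sigma_0/2$. This determines $k$.

**The vertices.** The Fact gives a matrix $\hat V$ whose columns are probability vectors. After relabeling, $\|\hat v_y-v_y\|_2\le C\zeta/\sigma_0^2$ for all $y$. For small $c_0$, it follows that $\hat V$ has rank $k$ and $\|\hat V^+\|_{\mathrm{op}}\le2/\sigma_0$.

**The labels.** Put $\hat\eta=\hat V^+\hat f$. Then $\hat\eta-\eta=\hat V^+\big(\hat f-f+(V-\hat V)\eta\big)$, so

$$\|\hat\eta-\eta\|_1\le\frac{2\sqrt r}{\sigma_0}\Big(\|\hat f-f\|_1+\frac{C\zeta}{\sigma_0^2}\Big).$$

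Define $\hat q(y\mid x,d)$ by normalizing $\hat V_{d,y}\max(\hat\eta_y(x),0)$ over $y$. By (1),

$$\begin{aligned}
\tfrac12\,\mathbb E\|\hat q(\cdot\mid X,D)-q(\cdot\mid X,D)\|_1
&\le\mathbb E\sum_{d,y}\big|\hat V_{d,y}\max(\hat\eta_y,0)-V_{d,y}\eta_y\big|\\
&\le\mathbb E\|\hat\eta-\eta\|_1+\max_y\|\hat v_y-v_y\|_1\\
&\le\frac{8\sqrt r\,\varepsilon'}{\sigma_0}+\frac{3C\sqrt r\,\zeta}{\sigma_0^3}.
\end{aligned}$$

For small $c_0$, this is at most $\varepsilon/2$. The distribution $\hat q(x,d)\,\hat q(y\mid x,d)$ is therefore within $\varepsilon'+\varepsilon/2\le\varepsilon$ of $Q$. ∎

## E Proof of Corollary 1

Let $\mathsf K_t$ be the kernel at position $t$. A product of two functions of norm at most $\Gamma$ has norm at most $\Gamma^2$ in the space of the kernel $\mathsf K_t^2$, as one sees by tensoring the feature map.

In that space, let $\Psi=\mathbb E[w\,\mathsf K_t^2(x,\cdot)]$, and return its empirical version $\psi$. We have $\|\psi\|\le1$, so $\psi$ takes values in $[-1,1]$.

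If some $\varphi\in\mathcal F_t$ has $|\mathbb E[w\varphi]|>\tau$, then $\|\Psi\|>\tau/\Gamma^2$. With $S=O(\Gamma^4\tau^{-2}\log(2/\beta))$ samples, McDiarmid's inequality gives $\|\psi-\Psi\|\le\tau/(2\Gamma^2)$ with probability at least $1-\beta$. In that case,

$$\mathbb E[w\psi]=\langle\Psi,\psi\rangle\ge\tfrac12\|\Psi\|^2\ge\frac{\tau^2}{2\Gamma^4}.$$

This one-step learner runs in polynomial time, and its output can be evaluated in polynomial time. It remains to check the examples.

For the first two, consider $F$ known features with values in $[0,1]$, including the constant. Use their inner product divided by $F$ as the kernel. Any combination of the features with coefficients in $[0,1]$ then has norm at most $F$.

**Bayesian networks.** Take $g=1$ and $h=\pi_{y,t}$. The features are the $(nm)^{O(1)}$ indicators of assignments to $x_t$ and a bounded number of earlier variables.

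**Plackett–Luce models.** Here $n=m$. For item weights $\theta_z\in[1/B_0,1]$, take

$$h=\frac1m\sum_z\theta_z\,\mathbb 1\{x_t=z,\ z\notin x_{<t}\},\qquad g=\frac1m\sum_z\theta_z\,\mathbb 1\{z\notin x_{<t}\}.$$

Together with the constant, these use $2m+1$ features. Some item is always unused, so $g\ge1/(mB_0)$.

**Softmax models.** Let $E_z=\exp(\langle\theta_{y,t},\Phi(x_{<t},z)\rangle-\Theta)$. Take $h=E_{x_t}/m$ and $g=\sum_zE_z/m$, so that $B=e^{2\Theta}$.

On the unit ball, the kernel $\mathsf K_0(v,v')=\exp(\Theta(\langle v,v'\rangle-1))$ has diagonal at most $1$, and $E_z=\mathsf K_0(\theta_{y,t}/\Theta,\Phi(x_{<t},z))$. Let $\mathsf K_t$ be the average of $m+2$ kernels: the constant kernel, and $\mathsf K_0$ applied to each of the $m$ maps $\Phi(x_{<t},z)$ and to $\Phi(x_{<t},x_t)$. Then $1$, $g$ and $h$ all have norm at most $\sqrt{m+2}$. ∎
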